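# Bidding in day-ahead electricity markets with transmission constraints: approximation schemes for a producer at a fixed number of buses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Generation Company (GC) with plants at several buses of a congested network influences several spot prices at once, and must bid without knowing the bids of its competitors. De Boeck et al. solve the portfolio version of this problem by dynamic programming when there is no network. We treat networks of arbitrary size and topology. We assume that the market is cleared by a linear program with marginal prices, that demand can be served with some margin without the GC, and that the GC does not bid below marginal cost.

For a GC present at a fixed number of buses, we give an efficient polynomial-time approximation scheme for portfolio bidding. Its error is relative to the optimal profit, and it needs no bound on prices, capacities or scenario probabilities. It also handles Conditional Value-at-Risk and worst-case profit. With one bid per generator and any number of generators, we give a polynomial-time approximation scheme when capacity ratios and inverse probabilities are polynomially bounded. Unless P = NP, neither problem has a fully polynomial scheme on a three-bus network, or a polynomial-time scheme when the number of buses of the GC is unbounded.

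*Keywords:* Strategic bidding, Nodal prices, Dynamic programming, Approximation schemes, Bilevel optimization

## 1. Introduction

In a day-ahead market, a Market Operator (MO) accepts the cheapest bids that the transmission network can accommodate. When lines are congested, each bus has its own spot price. A GC that owns plants at several buses cannot treat them separately. Producing more at one bus may lower the price at another, or raise it by modifying loop flows (Cardell et al., 1997).

The standard model is a bilevel program with the MO at the lower level (Hobbs et al., 2000). Ruiz & Conejo (2009) add scenarios and solve a mixed integer reformulation. Ghamkhari et al. (2016) use a semidefinite relaxation that performs well in experiments, and point out that neither its running time nor its solution quality is guaranteed. Azizan Ruhi et al. (2016) obtain guarantees for the related deterministic problem of curtailing production. They solve it exactly for a firm at one bus, and compute approximately feasible, approximately optimal solutions on radial networks.

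More is known when the GC faces one price. Anderson & Philpott (2002) study the optimal offer curve at a single node. Fampa et al. (2008) formulate the Stochastic Bidding Problem (SBP), with one bid per generator. De Boeck et al. prove that SBP is strongly NP-hard. They also solve in polynomial time its relaxation SBP-R, in which bids are not attached to generators. Their dynamic program adds bids by increasing price, and relies on each scenario meeting the offer curve at a single point. On a meshed network, a scenario can link any price at one bus to any price at another, so prices can no longer serve as stages.

We study the network versions NSBP and NSBP-R of these two problems, under the assumptions listed in the abstract. Let $k$ be the number of buses of the GC and $L$ the input size.

- NSBP-R can be approximated within a factor $1-\varepsilon$ in time $2^{O(k\varepsilon^{-2}\log^2(k/\varepsilon))}L^{O(k)}$, for the expected profit and for distortion risk measures (Theorem 8).
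- NSBP can be approximated within a factor $1-\varepsilon$ in time $(\kappa k/(\varepsilon p_{\min}))^{O(k/\varepsilon^4)}L^{O(k)}$, for the expected profit (Theorem 11). Here $p_{\min}$ is the smallest scenario probability, and $\kappa$ is the largest ratio between the capacity of the GC at a bus and that of its cheapest generator there.
- Unless P = NP, the running times cannot be made polynomial in $1/\varepsilon$, or in $k$ (Theorem 4).

To our knowledge, these are the first polynomial-time schemes with a relative guarantee for this problem on meshed networks. A relative guarantee matters because profit can be a tiny fraction of capacity times the price cap, and can come mostly from rare price spikes. The results are theoretical, and we report no experiments.

The main idea is to use *profit levels* as stages. Whether a scenario yields a profit of about $T$ or more depends only on the part of each offer curve where that bus earns between $\Theta(\varepsilon^2T/k)$ and $T$. This holds on every network, once markups and quantities are slightly reduced.

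Reducing prices or markups to gain robustness is a known device in mechanism design (Balcan et al., 2008, who credit Nisan; Madarász & Prat, 2017). With marginal pricing we reduce quantities as well. Dynamic programs that remember a window of geometric scales are classical in scheduling (Hochbaum & Shmoys, 1988).

Section 2 describes the problems, the properties of prices and the complexity. Section 3 presents the dynamic program for NSBP-R, Section 4 treats NSBP, and Section 5 concludes.

## 2. The stochastic bidding problem on a network

### 2.1. Problem description

The GC owns generators $j\in J$, with capacities $\bar q_j>0$ and unit costs $0\le c_j\le\bar\pi$, where $\bar\pi$ is the maximum bid price. They are located at $k$ buses and have total capacity $\bar Q$.

Each scenario $s\in S$ has a probability $p_s>0$. If the GC injects $q\in\mathbb R^k$, the cost of clearing the rest of the market is
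$$F_s(q)=\min\{g_s\cdot y:\ A_sy=d_s-E_sq,\ y\ge0\}.$$
All data are rational and part of the input. This covers competitor bids, elastic demand, DC power flow, and zonal or flow-based coupling. We assume that the market can do without the GC, with some margin: $F_s$ is finite at $0$ and, for each unit vector $e_i$, at $-\theta e_i$ for some $\theta>0$.

The MO minimizes $F_s(q)$ plus the cost of the accepted bids of the GC. An *outcome* is a primal-dual solution of this linear program. It consists of accepted quantities and spot prices $\lambda\in\mathbb R^k$ such that bids below their spot price are fully accepted, bids above it are rejected, and
$$F_s(q')\ge F_s(q)-\lambda\cdot(q'-q)\quad\text{for all }q'.\tag{1}$$
Hence any two outcomes in the same scenario, even for different bids, satisfy
$$(\lambda'-\lambda)\cdot(q'-q)\le0.\tag{2}$$

### 2.2. Two variants

1. In **NSBP**, generator $j$ places one bid, with price $\pi_j\in[c_j,\bar\pi]$ and quantity $q_j\in[0,\bar q_j]$. It produces what is accepted of that bid.
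2. In **NSBP-R**, the GC places any number of bids at each bus, at prices between its marginal cost and $\bar\pi$. It produces the accepted quantity with its cheapest generators at that bus.

OPT denotes the supremum of the expected profit over bids and outcomes, which is the usual optimistic convention. De Boeck et al. also exclude bids below cost. On a meshed network this is an assumption, and we do not claim that it is without loss of generality.

A *unit* is a bus in NSBP-R and a generator in NSBP. Let $C_i$ be the convex production cost of unit $i$, and put
$$\varphi_i(x,\pi)=\pi x-C_i(x).$$
We omit $i$ when possible, and write $C(x)=\sum_iC_i(x_i)$ for vectors.

An *offer* of a unit is a possibly empty list of *corners* $(x_l,\pi_l)$, strictly increasing in both coordinates. Each $x_l$ is positive and at most the capacity, and $C'(x_l^-)\le\pi_l\le\bar\pi$. The quantity $x_l-x_{l-1}$ is bid at price $\pi_l$, where $x_0=0$. Any sublist of an offer is an offer.

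The *curve* of an offer is its supply staircase, including a downward half-line at quantity $0$ and an upward half-line at the total quantity. It is the graph of the subdifferential of the bid cost $b(x)$.

The function $\varphi$ is nonnegative and nondecreasing along a curve, and increases strictly from one corner to the next. If $(x,\pi)$ lies on a curve and $x>0$, then $\pi\ge C'(x^-)$, so
$$z(r-\pi)\le\varphi(z,r)\quad\text{for }0\le z\le x,\ r\ge\pi.\tag{3}$$

### 2.3. Spot and bid prices

**Lemma 1.** *One can compute in polynomial time numbers $P\ge\bar\pi$ and $z_0>0$ and a set $S^+\subseteq S$ with the following properties. All spot prices are at most $P$. The profit is always zero outside $S^+$. In both variants, some solution earns at least $z_0$ in every scenario of $S^+$.*

*Proof.* In any outcome $\lambda\cdot q\ge0$, so (1) gives $\theta\lambda_i\le F_s(-\theta e_i)-F_s(q)$. Linear programming provides $\theta$ and the minimum of $F_s$ over the capacity box, and hence a bound $P>0$. Applying (1) to an outcome of the empty offers gives $F_s(q)\ge F_s(0)-P\sum_iq_i$ for $q\ge0$.

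Using bus-level costs, let $w_s$ be the maximum of $F_s(0)-F_s(x)-C(x)$ over the box, attained at $x^s$. By (1) with $q'=0$, the profit in $s$ is at most $w_s$. Let $S^+=\{s:w_s>0\}$. If this set is empty, take $z_0=1$. Otherwise put $w=\min_{S^+}w_s$ and $t=w/(2P\bar Q)\le1/2$.

Let every generator bid the fraction $t$ of its capacity at cost. In an outcome $(q,\lambda)$ of $s\in S^+$, the profit is at least $t(\lambda\cdot x^s-C(x^s))$. By (1),
$$\lambda\cdot x^s\ge F_s(q)-F_s(x^s)\ge F_s(0)-Pt\bar Q-F_s(x^s).$$
The profit is therefore at least $z_0=tw/2$. □

We discard the scenarios outside $S^+$, without renormalizing probabilities, and assume that some scenario remains.

Let $B$ be a profile of offers, one per unit, and let $0<\alpha\le1$. The *shaded* profile $B^\alpha$ multiplies all quantities and all markups over marginal cost by $\alpha$. Its bid costs are
$$b^\alpha(x)=\alpha\,\big(\alpha b+(1-\alpha)C\big)(x/\alpha).$$
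Shading preserves feasibility in both variants.

An outcome $(q,\lambda)$ of $B^\alpha$ can be written, unit by unit, as
$$q_i=\alpha z_i,\qquad\lambda_i=\alpha r_i+(1-\alpha)\gamma_i,$$
where $(z_i,r_i)$ lies on the curve of $B$ and $\gamma_i\in\partial C_i(z_i)$. If $z_i=0$, we take $\gamma_i=C_i'(0^+)$. Otherwise we take the smallest possible $\gamma_i$. Then either $\gamma_i=C_i'(z_i^-)$ or $r_i=b_i'(z_i^+)$, and in both cases $\gamma_i\le r_i$. Since $\gamma_i\ge0$, we always have $r_i\le P/\alpha$.

We call $u_i=(z_i,r_i)$ the *nominal point* and $\Phi=\sum_i\varphi_i(u_i)$ the *nominal profit*. Put $V=\lambda\cdot z-C(z)$, and let $\Pi$ be the actual profit. From $0\le\gamma_iz_i-C_i(z_i)\le\varphi_i(u_i)$ and $C(\alpha z)\le\alpha C(z)$, we get
$$\alpha\Phi\le V\le\Phi,\qquad\Pi\ge\alpha V.\tag{4}$$
For $\alpha=1$, the three values coincide.

The *crossing* of $u=(x,\pi)$ and $u'=(z,r)$ is $\chi(u,u')=(r-\pi)(x-z)$. It is positive exactly when the points are incomparable in the coordinatewise order.

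**Lemma 2.** *Let $0<\alpha<\beta\le1$. In one scenario, consider any outcome of $B^\beta$, with data $u,V$, and any outcome of $(B')^\alpha$, with data $u',V'$. Then*
$$V'\ge V-\frac{\alpha\beta}{\beta-\alpha}\sum_i\chi(u_i,u_i').$$
*This also holds if the offers exceed the maximum bid price.*

*Proof.* Write the outcomes as $(\beta x,\lambda)$ and $(\alpha z,\lambda')$, with $\lambda=\beta\pi+(1-\beta)\gamma$ and $\lambda'=\alpha r+(1-\alpha)\gamma'$. We have the identities
$$(\beta-\alpha)(\lambda\cdot x-\lambda'\cdot z)=(\lambda'-\lambda)\cdot(\alpha z-\beta x)+(\beta\lambda'-\alpha\lambda)\cdot(x-z),$$
$$\beta\lambda'-\alpha\lambda=\alpha\beta(r-\pi)+\alpha(1-\beta)(\gamma'-\gamma)+(\beta-\alpha)\gamma'.$$
By (2), $(\lambda'-\lambda)\cdot(\alpha z-\beta x)\le0$. By convexity, $(\gamma'-\gamma)\cdot(x-z)\le0$ and $\gamma'\cdot(x-z)\le C(x)-C(z)$. Therefore
$$(\beta-\alpha)(\lambda\cdot x-\lambda'\cdot z)\le\alpha\beta\sum_i\chi(u_i,u_i')+(\beta-\alpha)(C(x)-C(z)),$$
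which is the claim. □

Two points of one curve have nonpositive crossing. Taking $B'=B$ and $\beta=1$ gives the following.

**Corollary 3.** *If some outcome of $B$ earns $\Pi$, then every outcome of $B^\alpha$, with $0<\alpha<1$, earns at least $\alpha\Pi$ in that scenario.*

### 2.4. Theoretical complexity

**Theorem 4.** *The following holds for NSBP and NSBP-R, even with equiprobable scenarios and polynomially bounded data.*

*(i) For $k=2$ on a three-bus DC network, they are NP-hard and have no fully polynomial-time approximation scheme unless P = NP.*

*(ii) If $k$ is part of the input, they have no polynomial-time approximation scheme unless P = NP.*

*Proof.* Max-Cut is APX-hard on cubic graphs (Alimonti & Kann, 2000). Thus, for some $\gamma_0>0$, it is NP-hard to find a cut within $\gamma_0n$ of the maximum in a cubic graph with $n$ vertices. Take $h=1$ for (i) and $h=n$ for (ii). Put $\nu=n/h$, $M=K\nu$ and $U=2M$. A small constant $d>0$ and a large integer constant $K$ are chosen at the end.

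*Network.* Buses $a,b,c$ form a triangle with equal reactances. Line $ab$ has capacity $U$ and the other two are unlimited. With net injections $I$, the constraint is $|I_a-I_b|\le3U$. Prices satisfy $2\lambda_c=\lambda_a+\lambda_b$, and $\lambda_b>\lambda_a$ implies $I_a-I_b=3U$.

Attach leaves $a_1,\dots,a_h$ to $a$ and leaves $b_1,\dots,b_h$ to $b$, by lines of capacity $U$. At each leaf, the GC has one generator of capacity $M+1$ and $\nu$ generators of capacity $2$. Costs are $0$ at the $a_i$ and $2M$ at the $b_i$, and $\bar\pi=4M$. For $h=1$, the leaf lines will never be saturated and can be contracted.

Assign to the vertices $v$ distinct pairs $(i(v),M_v)$, with $i(v)\le h$ and $M_v\in\{M+2,M+4,\dots,M+2\nu\}$.

*Scenarios.* Let $W=\lceil6/d\rceil$. The scenarios are equiprobable and have the following parameters.

| Type | Pair $(u,v)$ | $t$ | Targets $(y,\sigma)$ | Copies |
|---|---|---|---|---|
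| Anchor | $(v,v)$, each vertex | $-1$ | $(-1,-2)$ | $W$ |
| Choice | $(v,v)$, each vertex | $1$ | $(1,-2)$, $(-1,2)$ | $W$ |
| Edge | each edge $uv$ | $1$ | $(0,0)$ | $1$ |

Leaves $a_{i(u)}$ and $b_{i(v)}$ are *active*. At each other leaf a competitor bids $2U$ at price $0$, so the price there is at most $0$ and the GC earns nothing. Demand is $(h-1)U+M_u$ at $a$ and $(h+2)U+M_v$ at $b$. Competitors bid unlimited quantities at price $M_u+t$ at $a$, and at price $2M+M_v+t$ at $b$.

Put $\ell(\sigma)=(2M+M_u+M_v+\sigma)/2$. With a single target $(y,\sigma)$, the bids at $c$ are $3U-2y$ at price $0$ and an unlimited quantity at $\ell(\sigma)$. In a choice scenario, they are $3U-2$ at price $0$, then $4$ at $\ell(-2)$, and an unlimited quantity at $\ell(2)$.

*Outcomes.* The active leaves have prices $\lambda_a$ and $\lambda_b$. Write their accepted quantities as $M_u+\xi_a$ and $M_v+\xi_b$, and their margins over cost as $M_u+\mu_a$ and $M_v+\mu_b$. Thus $\mu_a,\mu_b\le t$. The *score* of an outcome is $(\Pi-M_u^2-M_v^2)/M$.

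Suppose that the score is at least $-5$. One leaf earns at most $(M+2\nu+1)^2$, so for large $K$ both margins are positive. Hence $0<\lambda_a<\lambda_b$, line $ab$ is saturated, and each inactive leaf exports $U$. Write the production at $c$ as $3U-2y$. The balance equations and the competitor bids give two facts:

- at each active leaf, $\xi\le y$, with equality unless $\mu=t$;
- $(y,\mu_a+\mu_b)$ is coordinatewise at most some target.

All four offsets are thus at most $1$. If one of them equals $-e<0$, the score is at most $4-e$, so all lie in $[-9,1]$. The score then differs from $\Sigma=\xi_a+\xi_b+\mu_a+\mu_b$ by at most $\zeta=234/K$.

When the score is below $-5$, set $\Sigma=-5$. In every case the score is at most $\Sigma+\zeta$. Moreover, $\Sigma\le-4$ in anchor scenarios and $\Sigma\le0$ in the others.

*From a cut to bids.* Call the sides of a maximum cut *high* and *low*, and let $e^*$ be the number of uncut edges. At every leaf, bid $M+1$ at cost. At both leaves of $v$, bid $2$ at margin $M_v+1$ if $v$ is high, and at margin $M_v-1$ otherwise. The following values, with $\xi_a=\xi_b=y$, are outcomes.

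| Scenario | $(y,\mu_a,\mu_b)$ | $\Sigma$ |
|---|---|---|
| Anchor | $(-1,-1,-1)$ | $-4$ |
| Choice, high or low | $(-1,1,1)$ or $(1,-1,-1)$ | $0$ |
| Cut edge | $(0,\pm1,\mp1)$ | $0$ |
| Uncut edge, high or low | $(-1,0,0)$ or $(0,-1,-1)$ | $-2$ |

The total score is at least $-4Wn-2e^*-\zeta|S|$.

*From bids to a cut.* Take any bids and outcomes, with the same outcome in all copies of a scenario. Call $v$ *good* if $\Sigma\ge-4-d$ in its anchor scenario and $\Sigma\ge-d$ in its choice scenario. Consider the two curves of a good $v$, in offsets from $M_v$. By the anchor outcome and monotonicity, $\xi>-1$ implies $\mu\ge-1-d$ on both. There are two cases for the choice outcome.

- It lies below the target $(-1,2)$. Then $\xi\le-1$ and $\mu\ge1-d$ at both leaves. Hence $\xi>-1$ implies $\mu\ge1-d$ on both curves. Call $v$ high.
- It lies below the target $(1,-2)$. Then $\xi\ge1-d$ at both leaves. Both margin offsets are at least $-1-d$, and so both are at most $-1+d$. Hence $\xi\le0$ implies $\mu\le-1+d$ on both curves. Call $v$ low.

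For an edge with two high ends, $y>-1$ would give $\mu_a+\mu_b>0$. Thus $y\le-1$ and $\Sigma\le-2$. For an edge with two low ends, $\Sigma\le-2+2d$.

Place the remaining vertices arbitrarily. Each of them lowers the sum of the $\Sigma$ by at least $Wd\ge6$ and meets three edges. If the resulting cut leaves $e$ edges uncut, the total score is at most $-4Wn-(2-2d)e+\zeta|S|$.

Since $\mathrm{OPT}\le3M^2$, bids and outcomes of value at least $(1-\varepsilon)\mathrm{OPT}$ give
$$2(e-e^*)\le3dn+(2\zeta+3\varepsilon M)(2W+3/2)\,n.$$
By Corollary 3, such outcomes can be computed from near-optimal bids after slight shading. Choose $d$, then $K$, then a constant $\varepsilon_0$, so that the right side is below $2\gamma_0n$ for $\varepsilon=\varepsilon_0/\nu$. As $\nu=n$ in (i) and $\nu=1$ in (ii), both claims follow. □

## 3. A dynamic programming framework for NSBP-R

In this section the objective is any distortion measure (Yaari, 1987),
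$$\rho(\Pi)=\int_0^\infty\psi(\Pr[\Pi\ge t])\,dt,$$
where $\psi$ is nondecreasing, $\psi(0)=0$, and $\psi$ can be evaluated exactly in polynomial time. The expectation corresponds to $\psi(p)=p$, and Conditional Value-at-Risk to $\psi(p)=(p-a)^+/(1-a)$. Step functions give quantiles and the worst case. OPT now refers to $\rho$.

The functional $\rho$ is monotone and positively homogeneous, and $\rho(Y+z)=\rho(Y)+\rho(z)$ for $Y\ge0$ and constant $z\ge0$. By Lemma 1, $\rho(z_0)\le\mathrm{OPT}$. For $0<\varepsilon\le1/2$, we use the following notation.

| Notation | Definition |
|---|---|
| $\eta$, $\delta$ | $\eta=1/\lceil20/\varepsilon\rceil$ and $\delta=\eta^2$ |
| $\tau$, $x_{\min}$ | $\tau=\delta z_0/k$ and $x_{\min}=\tau/(2P)$ |
| $T_0,\dots,T_n$ | Profit levels $T_l=\tau(1+\delta)^l$, up to the first one above $2P\bar Q$; $T_{-1}=0$ |
| $K$ | Window ratio $k/\delta$ |

When $\beta-\alpha=\eta$, Lemma 2 and (4) give
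$$\Phi'\ge\beta\Phi-\frac1\eta\sum_i\chi(u_i,u_i')^+.\tag{5}$$

### 3.1. Discretizing the bids

A *grid corner* is a point $(x,\pi)$ whose quantity $x=x_{\min}(1+\delta)^a$, $a\in\{0,1,\dots\}$, is at most the capacity, and for which either $\pi=\bar\pi$, or
$$\pi<\bar\pi,\qquad\varphi(x,\pi)\in\{T_0,\dots,T_n\},\qquad x\big(\pi-C'(x^-)\big)\ge\tfrac\delta2\,\varphi(x,\pi).\tag{6}$$
There are at most $n_c=(L/\varepsilon)^{O(1)}$ grid corners per bus. A *grid offer* is an offer made of grid corners. The last condition in (6) will keep the number of states small.

**Lemma 5.** *For every profile $B$ there is a grid profile $\hat B$ with the following property. If an outcome of $B$ earns $\Pi$, then every outcome of $\hat B^{1-\eta}$ in that scenario has nominal profit $\hat\Phi\ge(1-5\eta)\Pi-2\eta z_0$.*

*Proof.* Delete the corners of quantity below $x_{\min}$. For each other corner $(\bar x,\bar r)$, let $x'$ be the largest grid quantity not above $\bar x$. Let $T$ be the smallest level that is at least $(1+\delta)\varphi(x',\bar r)$, and put
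$$r'=\min\{\bar\pi,\ (T+C(x'))/x'\}\ge\bar r.$$
If $r'<\bar\pi$, then $x'(r'-C'(x'^-))\ge T-\varphi(x',\bar r)\ge\delta T/2$. Thus $(x',r')$ is a grid corner. Moreover,
$$x'(r'-\bar r)\le\tau+3\delta\varphi(x',\bar r).\tag{7}$$
Remove duplicates. Then remove each rounded corner for which another one has at least its quantity and at most its price. This gives $\hat B$.

Let $u=(x,\pi)$ lie on an old curve and $u'=(z,r)$ on the new one, with $r\le2P$. We claim that
$$\chi(u,u')\le4\delta\varphi(u)+\delta\varphi(u')+2\tau.\tag{8}$$
The new curve offers no more than the old one at every price, so $\chi>0$ requires $z<x$ and $r>\pi$. Let $(\bar x,\bar r)$ be the first old corner with $\bar x\ge x$. Then $\bar r\le\pi$. We distinguish three cases.

- If $\bar x<x_{\min}$, then $\chi\le2Px_{\min}=\tau$.
- If $z\ge x'$, then $x-z\le\delta z$, and (3) gives $\chi\le\delta\varphi(u')$.
- If $z<x'$, then $r\le r'$, so $\chi\le x(r'-\bar r)$. The function $\varphi(\cdot,\bar r)$ is concave, zero at $0$ and nondecreasing on $[0,\bar x]$, and $x\le(1+\delta)x'$. Hence $(x/x')\varphi(x',\bar r)\le(1+\delta)\varphi(u)$. By (7), $\chi\le(1+\delta)(\tau+3\delta\varphi(u))$.

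This proves (8). Summing over the buses and using (5) yields $(1+\eta)\hat\Phi\ge(1-4\eta)\Pi-2\eta z_0$. □

### 3.2. Profit computation by levels

The *window* $B[l]$ of an offer is the sublist consisting of

- the corners with $T_l/K<\varphi\le T_l$,
- the last corner with $\varphi\le T_l/K$, if any,
- the first corner with $\varphi>T_l$, if any.

Windows of profiles are taken bus by bus.

**Lemma 6.** *Let one of $B_1,B_2$ be the window at level $l$ of the other. In one scenario, let $\Phi_1$ and $\Phi_2$ be the nominal profits of any outcomes of $B_1^\beta$ and $B_2^{\beta-\eta}$, where $\eta<\beta\le1$. Then*
$$\Phi_2\ge\min\{T_l,\ \beta\Phi_1-\eta T_l\}.$$

*Proof.* Suppose that $\Phi_2\le T_l$. All terms of $\Phi_2$ are nonnegative, so each is at most $T_l$.

Consider a bus where the two nominal points have positive crossing. Each corner of the window lies on both curves, so the two points are on the same side of it. They therefore lie in a stretch where corners were deleted. This is not the stretch after the window, where $\varphi>T_l$. Hence both points precede a corner $(x_0,\pi_0)$ with $\varphi(x_0,\pi_0)\le T_l/K$.

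Let $(x,\pi)$ be the point of larger quantity. By (3), the crossing is at most
$$x(\pi_0-\pi)\le\varphi(x,\pi_0)\le\varphi(x_0,\pi_0)\le T_l/K.$$
The positive crossings thus total at most $\delta T_l$, and (5) applies. □

Fix a deterministic linear programming routine. For a window profile $\omega$ at level $l$, let $S_l(\omega)$ be the set of scenarios in which the computed outcome of $\omega^{1-2\eta}$ has nominal profit at least $(1-2\eta)T_l$. Define
$$G_l(\omega)=(T_l-T_{l-1})\,\psi\big(\Pr S_l(\omega)\big),\qquad G(B)=\sum_{l=0}^nG_l(B[l]).$$
The next proposition replaces the bilevel objective by this sum of local terms.

**Proposition 7.** *(a) The maximum of $G$ over grid profiles is at least $(1-9\eta)\mathrm{OPT}$.*

*(b) For every grid profile $B$ and all choices of outcomes, $B^{1-3\eta}$ has objective value at least $(1-11\eta)G(B)$.*

*Proof.* Let $\langle Y\rangle$ be the largest level not above $Y$, or $0$ if there is none. Then
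$$\rho(\langle Y\rangle)=\sum_l(T_l-T_{l-1})\,\psi(\Pr[Y\ge T_l]).\tag{9}$$

(a) Take any profile and outcomes, with profits $\Pi$. Take $\hat B$ from Lemma 5, and outcomes of $\hat B^{1-\eta}$ with nominal profits $\hat\Phi$. By Lemma 6, a scenario with $\hat\Phi\ge T_l$ belongs to $S_l(\hat B[l])$. Hence $G(\hat B)\ge\rho(\langle\hat\Phi\rangle)$. Since $\hat\Phi\le2P\bar Q\le T_n$,
$$\langle\hat\Phi\rangle\ge(1-\delta)\hat\Phi-\tau\ge(1-6\eta)\Pi-3\eta z_0.$$
It follows that $G(\hat B)\ge(1-6\eta)\rho(\Pi)-3\eta\,\mathrm{OPT}$. Taking the supremum proves (a).

(b) Let $s\in S_l(B[l])$. By Lemma 6, every outcome of $B^{1-3\eta}$ in $s$ has nominal profit at least $((1-2\eta)^2-\eta)T_l\ge(1-5\eta)T_l$. By (4), its actual profit $\Pi$ is at least $(1-11\eta)T_l$. Apply (9) to $Y=\Pi/(1-11\eta)$. □

### 3.3. Dynamic programming for NSBP-R

The stages are the levels $l$, and the states are window profiles. At stage $-1$, each bus holds either no corner or one grid corner. A transition $\omega'\to\omega$ into stage $l$ has two steps.

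1. Each bus whose last corner has $\varphi=T_l$ may append one grid corner of larger quantity and price.
2. Each list is replaced by its window at level $l$.

In a grid offer, every corner but the last has a price below $\bar\pi$, so these corners occupy distinct levels. Paths through the stages therefore generate exactly the grid profiles. After stage $l$, all corners with $\varphi\le T_l$ and the next corner have been generated. A corner dropped in step 2 belongs to no later window. The state at stage $l$ is thus $B[l]$, where $B$ is the profile generated by the whole path. Consequently, the recursion
$$D_{-1}=0,\qquad D_l(\omega)=G_l(\omega)+\max_{\omega'\to\omega}D_{l-1}(\omega')$$
computes the maximum of $G$.

It remains to count the windows of one bus at level $l$. Fix the first corner and the last two, in at most $(n_c+1)^3$ ways. If there are other corners, let $(\hat x,\hat\pi)$ be the second to last. Then
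$$\int_0^{\hat x}\big(\hat\pi-C'(t)\big)\,dt=\varphi(\hat x,\hat\pi)\le T_l,$$
and the integrand is nonnegative and nonincreasing.

Any other corner $(x,\pi)$ satisfies (6) with $\varphi>T_l/K$, so $x(\hat\pi-C'(x^-))\ge\delta T_l/(2K)$. For each grid quantity $x\le\hat x$ with this property, the interval $(x/(1+\delta),x]$ contributes at least $\delta^2T_l/(4K)$ to the integral. These intervals are disjoint. At most $4K/\delta^2$ quantities are therefore possible, whatever the costs and capacities.

The window spans $O(\delta^{-1}\log K)$ levels. Each carries at most one corner, which is determined by its quantity. The number of windows is thus at most
$$(n_c+1)^3\,(1+4K/\delta^2)^{O(\delta^{-1}\log K)}.$$
Each state has at most $(n_c+1)^k$ successors, and evaluating $G_l$ takes $|S|$ linear programs of size polynomial in $L/\varepsilon$. With Proposition 7, we obtain our main result.

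**Theorem 8.** *Under the assumptions of Sections 2.1 and 2.2, for every $0<\varepsilon\le1/2$ and every distortion measure as above, one can compute in time*
$$2^{O(k\varepsilon^{-2}\log^2(k/\varepsilon))}\,L^{O(k)}$$
*bids for NSBP-R of value at least $(1-\varepsilon)\mathrm{OPT}$, whichever outcomes the MO selects.*

For fixed $k$, the degree of the polynomial in $L$ does not depend on $\varepsilon$.

## 4. One bid per generator

In NSBP the number of units is unbounded, and a generator cannot be split between prices. We first restrict the aggregate curve at each bus to a short list. The aggregate curves determine how the market clears, so what remains is an assignment problem with a linear objective.

The objective is again the expected profit. Here $C_i$ and $\varphi_i$ refer to the cheapest production at *bus* $i$. Put $\eta=1/\lceil15/\varepsilon\rceil$, $\delta=\eta^2$ and $\alpha=1-\eta$. By Lemma 1, polynomially many trials yield a number $Z$ with $Z\le\mathrm{OPT}\le2Z$. With $\kappa$ and $p_{\min}$ as in the introduction, let
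$$\tau=Z/k,\qquad H=2Z/p_{\min},\qquad\Lambda=\kappa k/(\varepsilon p_{\min}).$$

### 4.1. Candidate aggregate curves

A *template* for a bus is a list of *bins*, each with a size $\Delta_l$ and a price $\pi_l'\le\bar\pi$. A *filling* assigns some generators of that bus to one bin each, with $c_j\le\pi_l'$. It gives them quantities $q_j'\le\bar q_j$ that sum to $\Delta_l$ in each bin.

**Lemma 9.** *One can list $\Lambda^{O(\varepsilon^{-3})}L^{O(1)}$ templates per bus with the following property. For every solution of expected profit $\Pi^*$, there are listed templates and fillings such that bidding $\alpha q_j'$ at the bin prices earns in expectation at least $\alpha\big((1-7\eta)\Pi^*-4\eta Z\big)$, for all choices of outcomes.*

*Proof.* Fix the solution $(\pi_j,q_j)$ and its outcomes. We may assume that, at each bus, bids are accepted in order of price, then cost, then index. Delete all quantities that are never accepted. The outcomes remain outcomes.

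Fix a bus $i$, and let $X$ be its remaining quantity. Put $\tilde\pi_j=\alpha\pi_j+\eta c_j$ and
$$\tilde R(\lambda)=\sum_jq_j(\lambda-\tilde\pi_j)^+,$$
with the sum taken over this bus. This is the integral up to $\lambda$ of the quantity offered at the prices $\tilde\pi_j$. We will raise these prices and reduce the quantities so that the corresponding function $R'$ satisfies
$$\tilde R(\lambda)-R'(\lambda)\le7\delta R'(\lambda)+4\delta\tau\quad\text{for }\lambda\le P.\tag{10}$$
If $X\le\delta\tau/P$, the empty template does so. Assume otherwise.

In some scenario $s$, all of $X$ is accepted, at a price $\lambda^*$. The injections and prices of that scenario are also an outcome when each bus bids exactly its injection, at cost, from its cheapest generators. Hence $\varphi_i(X,\lambda^*)\le\mathrm{OPT}/p_s\le H$. The cheapest generator, of cost $c_{\min}$, has capacity at least $X/\kappa$. Therefore $\lambda^*-c_{\min}\le\kappa H/X$.

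*Step 1: bins.* Scan the generators by increasing $\tilde\pi_j$. Close the first bin when its quantity reaches $\delta\tau X/(\kappa H)$. Close each later bin when its quantity reaches $\delta$ times the total of the earlier bins. Discard an unfinished last bin. In bin $l$, raise all prices to the largest one, denoted $r_l$.

There are $N\le\bar N=O(\delta^{-1}\log\Lambda)$ bins. The integral lost below $r_1$ is at most $\delta\tau$. Above $r_1$, the offered quantity decreases by a factor of at most $1+\delta$.

Scale each bin down to the nearest size $\Delta_l=(1+\delta)^{a_l}$, with $a_l$ an integer. Then $\Delta_{l+1}\ge\delta\Delta_l/2$, and
$$R(\lambda):=\sum_l\Delta_l(\lambda-r_l)^+\ge(1-2\delta)\tilde R(\lambda)-\delta\tau.$$
With $Q=\sum_l\Delta_l$, we have $0\le R(r_N)\le\varphi_i(Q,r_N)\le\varphi_i(X,\lambda^*)\le H$.

*Step 2: prices.* Let $h_l\ge0$ be the smallest integer with $t_l:=2^{h_l}\tau\ge R(r_l)$. Bins with equal $h_l$ form a *class*, and $n_l$ denotes the size of the class of $l$. Put
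$$e_l=\frac{\delta t_l}{n_l\Delta_l},\qquad\pi'_{N+1}=\min\Big\{\bar\pi,\ \frac{C_i(Q)+H}{Q}\Big\}\in[r_N,\ r_N+H/Q].$$
For $l=N,\dots,1$, set $\nu_l=\lfloor(\pi'_{l+1}-r_l)/e_l\rfloor$ and $\pi_l'=\pi'_{l+1}-\nu_le_l$. Then $r_l\le\pi_l'\le\min\{r_l+e_l,\pi'_{l+1}\}$. Summing geometrically over the classes gives
$$R(\lambda)-R'(\lambda)\le\sum_{l:\,r_l<\lambda}\Delta_le_l\le2\delta\big(\tau+2R(\lambda)\big).$$
Thus $R'\ge(1-6\delta)\tilde R-3\delta\tau$, which implies (10).

*Step 3: counting.* The template is determined by the integers $a_l,h_l,\nu_l$. There are $(L/\varepsilon)^{O(1)}$ choices for $a_1$. A list of integers $m_l$ can be written with $O(\sum_l\log(2+|m_l|))$ bits. By concavity, this is $O(\bar N\log(1/\delta))$ if there are at most $\bar N$ integers and their absolute values sum to $O(\bar N/\delta^2)$. This applies to three lists:

- the differences $a_{l+1}-a_l$, which are at least $-O(\delta^{-2})$ and sum to at most $O(\bar N)$;
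- $h_1$ and the differences $h_{l+1}-h_l$, which are nonnegative and sum to $O(\log\Lambda)$;
- the $\nu_l$ of bins that are not last in their class.

For the third list, $\nu_l\le n_l\Delta_l(r_{l+1}-r_l)/(\delta t_l)+2/\delta$. The terms $\Delta_l(r_{l+1}-r_l)$ sum to at most $t_l$ over such bins in one class. These $\nu_l$ therefore sum to at most $3N/\delta$.

For the last bin of a class, $2+\nu_l\le5n_lt_{l+1}/(\delta t_l)$, where $t_{N+1}=2H$. The product of these bounds is at most $(10/\delta)^N\cdot2H/\tau$. Apart from $a_1$, the description thus takes $O(\bar N\log(1/\delta))$ bits, and we list all such descriptions.

*Step 4: profit.* Regard each generator as a unit. Its new bid is the $\alpha$-shading of a bid of quantity $q_j'$ at price $(\pi_l'-\eta c_j)/\alpha\ge c_j$. Fix a scenario. Let $x_j,\lambda$ be the old accepted quantity and spot price, and $\alpha z_j,\lambda'$ the new ones. The new nominal price is $(\lambda'-\eta c_j)/\alpha$.

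As $z_j\in[0,q_j]$, we have $(\pi_j-\lambda)(x_j-z_j)\le0$. The crossing of generator $j$ therefore satisfies
$$\alpha\chi_j\le(\lambda'-\tilde\pi_j)(x_j-z_j)\le q_j(\lambda'-\tilde\pi_j)^+-q_j'(\lambda'-\pi_l')^+,$$
where the last term is absent for discarded generators. The values $R'(\lambda')$ of all buses sum to at most $V'$. Lemma 2 and (10) give $(1+7\eta)V'\ge\Pi-4\eta Z$. The new profit is $\alpha V'$, and we take expectations. □

### 4.2. Assigning generators to bins

Fix one template per bus. Submit each bin as a bid of quantity $\alpha\Delta_l$, and compute one outcome per scenario. Let $f_l^s$ be the accepted fraction of bin $l$, and $\lambda^s$ the price at its bus. For a generator $j$ at that bus with $c_j\le\pi_l'$, define
$$g_{jl}=\sum_sp_sf_l^s(\lambda^s-c_j)\ge0.$$
Suppose generators bid quantities that sum to $\alpha\Delta_l$ in each bin. Accepting them pro rata gives outcomes, and the expected profit is the sum of these quantities weighted by $g_{jl}$. We call this weighted sum the *value* of an assignment.

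The rounding below follows the method of Beck & Fiala (1981), as used with matroid constraints by Király et al. (2012).

**Lemma 10.** *If templates with at most $\bar N$ bins each have fillings of total value $V$, one can find in time $\Lambda^{O(k/\varepsilon^4)}L^{O(1)}$ an assignment with load exactly $\alpha\Delta_l$ in each bin and value at least $(1-3\eta)V$.*

*Proof.* Put $\theta=\eta/3$. In the fillings, round each quantity above $\theta\Delta_l$ down to a multiple of $\theta^2\Delta_l$, and call it a *slot*. This loses at most a fraction $\theta$ of each load and of the value. A bin has at most $1/\theta$ slots, so we can enumerate all slot sizes within the stated time.

Consider the following linear program. Each generator is distributed, with total weight one, among slots and *options*. It may use bins at its bus with $c_j\le\pi_l'$. It may take a slot whose size is at most $\bar q_j$. An option either places $\min\{\bar q_j,\theta\Delta_l\}$ in bin $l$, or leaves the generator idle. Each slot receives total weight one, and each load lies in $[(1-\theta)\Delta_l,\Delta_l]$. We maximize the value. For the correct slots, the optimum is at least $(1-\theta)V$.

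Suppose that $f>0$ option variables are fractional. Consider the bipartite graph of generators and slots whose edges are the positive slot variables. In each component, the option variables sum to an integer. A component with a fractional option therefore has at least two, and all its edges are fractional. There are at most $f/2$ such components. Also, at most $f/3$ bins have three or more fractional options.

Since $f/2+f/3<f$, some nonzero change of the fractional options has sum zero in every component and preserves the loads of those bins. Along spanning trees, it extends to a change of the slot variables that preserves all generator and slot equations. Choose the sign that does not decrease the value, and move until another variable becomes integral. We repeat this step.

When all options are integral, the slot variables form a fractional perfect matching on the remaining generators. Replace it by an integral one of no smaller value.

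The load of a bin changes only when at most two of its options are fractional. It thus ends in $[(1-3\theta)\Delta_l,(1+2\theta)\Delta_l]$. Scale each bin down to $\alpha\Delta_l$. The value is then at least $(1-\theta)\alpha V/(1+2\theta)\ge(1-3\eta)V$. □

By Lemma 9, some combination of listed templates has fillings of value at least $(1-7\eta)\Pi^*-4\eta Z$, where $\Pi^*$ can be arbitrarily close to OPT. We run Lemma 10 for every combination and every $Z$, and keep the best result. Its expected profit is at least $(1-14\eta)\mathrm{OPT}$. A last shading by $\alpha$, with Corollary 3, gives the following.

**Theorem 11.** *Under the assumptions of Sections 2.1 and 2.2, for every $0<\varepsilon\le1/2$, one can compute in time*
$$\big(\kappa k/(\varepsilon p_{\min})\big)^{O(k/\varepsilon^4)}\,L^{O(k)}$$
*bids for NSBP of expected profit at least $(1-\varepsilon)\mathrm{OPT}$, whichever outcomes the MO selects. For fixed $k$ and polynomially bounded $\kappa/p_{\min}$, this is a polynomial-time approximation scheme.*

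## 5. Conclusion

For a GC that does not bid below cost, the size and topology of the network are no obstacle to near-optimal portfolio bidding in polynomial time. What matters is the number of buses at which the GC is present. The dynamic programming approach survives transmission constraints once its stages are profit levels, and it then handles risk aversion as well. Theorem 4 shows that, unless P = NP, exact optimality has to be given up already on three buses.

Three questions remain open here: whether Theorem 11 holds without bounds on $\kappa$ and $p_{\min}$, whether a relative guarantee is possible when bids below cost are allowed, and whether one is possible when quantities are fixed at capacity, as in the problem SBP-Q of De Boeck et al. Bids below cost destroy the monotonicity of profit along a curve, and fixed quantities rule out shading.

## References

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237.

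Anderson, E. J., & Philpott, A. B. (2002). Optimal offer construction in electricity markets. *Mathematics of Operations Research*, 27.

Azizan Ruhi, N., Dvijotham, K., Chen, N., & Wierman, A. (2016). Opportunities for price manipulation by aggregators in electricity markets. arXiv:1606.06510.

Balcan, M.-F., Blum, A., Hartline, J. D., & Mansour, Y. (2008). Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 74.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3.

Cardell, J. B., Hitt, C. C., & Hogan, W. W. (1997). Market power and strategic interaction in electricity networks. *Resource and Energy Economics*, 19.

De Boeck, J., Fortz, B., Labbé, M., Marcotte, É., Marcotte, P., & Savard, G. Bidding in day-ahead electricity markets: a dynamic programming framework.

Fampa, M., Barroso, L., Candal, D., & Simonetti, L. (2008). Bilevel optimization applied to strategic pricing in competitive electricity markets. *Computational Optimization and Applications*, 39.

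Ghamkhari, M., Sadeghi-Mobarakeh, A., & Mohsenian-Rad, H. (2016). Strategic bidding for producers in nodal electricity markets: a convex relaxation approach. arXiv:1606.05979.

Hobbs, B., Metzler, C., & Pang, J. (2000). Strategic gaming analysis for electric power systems: an MPEC approach. *IEEE Transactions on Power Systems*, 15.

Hochbaum, D. S., & Shmoys, D. B. (1988). A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. *SIAM Journal on Computing*, 17.

Király, T., Lau, L. C., & Singh, M. (2012). Degree bounded matroids and submodular flows. *Combinatorica*, 32.

Madarász, K., & Prat, A. (2017). Sellers with misspecified models. *Review of Economic Studies*, 84.

Ruiz, C., & Conejo, A. J. (2009). Pool strategy of a producer with endogenous formation of locational marginal prices. *IEEE Transactions on Power Systems*, 24.

Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica*, 55.
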